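# How Much Noise Hides a Location? A Sharp Threshold for Federated Radio Map Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated radio map construction, a user perturbs an obstacle-map gradient before uploading it, with noise energy at most $\mu$ times the gradient energy. Existing schemes are evaluated against particular attacks. This work determines the budget needed against a server that knows the mechanism. For a densely measured map with $M$ cells, the gradients of different locations are shown to be logarithmically correlated. As a consequence, uniform Gaussian noise has a sharp privacy threshold at $\mu_c=M/(2\ln M)$, and the optimal localization error is obtained up to constant factors above, at, and below it. No allocation of uncorrelated noise protects the location with a budget $o(\mu_c)$. Moreover, the geometry-aligned allocation of Tian et al. can be inverted. At any fixed balance between its two objectives, one upload locates the user with a root mean squared error of a bounded number of cells, however large the budget.

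## I. Introduction

A radio map predicts the channel gain between pairs of positions, and it can be learned from measurements made by mobile users. Federated learning keeps these measurements on the devices. However, when the map is described by the heights of virtual obstacles on a grid, every link measured by a user starts in the same cell. The uploaded gradient therefore points to that cell.

Tian, Chen, Chen, and Kam [1] demonstrated this leakage with a weighted centroid localization (WCL) attack. Their defense tilts the noise variance across the area so that the centroid moves away from the user. A later scheme learns a noise allocation against a proxy attacker [2]. Both works measure privacy by the error of selected attacks. A server can do more, because it can adapt to the defense [3] and exploit the fact that the defense solves an optimization problem [4].

*How large must the noise budget be to hide the location from every attack?* For $M$ orthogonal signals in Gaussian noise, recovery becomes possible at signal-to-noise ratio $2\ln M$ [5]. Sufficiently weakly correlated signals have an all-or-nothing transition at the same point [6]. Related thresholds are known for a path planted in a tree [7], [8], and the location of a square-integrable cusp has been studied at small noise [9]. These results do not cover radio map gradients, which turn out to be strongly correlated and to have a singularity that just fails to be square integrable.

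In this paper, we show that the likelihood of the user location under uniform noise is a discrete Gaussian multiplicative chaos, in the sense of Kahane [10]. The relation between such chaos and randomly shifted Gaussian vectors is due to Shamov [11]. We use Kahane's interpolation to bound the localization error from both sides by partition functions of branching type. The critical behavior of these functions is known [12]–[15], and our estimates use the truncated moment method of [12], a field modeled on [16], and two results quoted from [15] and [17].

The contributions are as follows.

- We derive from the obstacle model that gradients are logarithmically correlated in the user location.
- We determine the order of the minimum mean squared error (MMSE) under uniform noise in every regime. It vanishes linearly as $\mu$ decreases to $\mu_c$, has order $(\ln M)^{-1/2}$ at $\mu_c$, and reaches the grid resolution at $\mu_c/4$. An attack with no knowledge of the environment attains the threshold.
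- We prove that a budget of order $\mu_c$ is necessary for all uncorrelated noise, including non-Gaussian and location-dependent noise.
- We show that the optimality condition of the allocation in [1] is a linear equation for the user location, and we turn this equation into an attack.

*Notation.* We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. Implied constants never depend on $M$ or on the locations. The norm $\|\cdot\|$ is Euclidean.

## II. System Model

The area $\Omega=[-\frac12,\frac12]^2$ is divided into $M=n^2$ cells with centers $c_m$, where $n$ is a large power of two. The user location $p$ is uniform on the set $\mathcal P$ of the $M/4$ centers in $\Omega_0=[-\frac14,\frac14]^2$.

### A. Local Gradients of the Virtual Obstacle Model

A link from $p$ to a base station at altitude $H$ above $x\in\Omega$ passes over a set of cells $\mathcal B(p,x)$, at heights $z_m$. As in [1], its gain is modeled by

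$$\gamma=\gamma_0S+\gamma_1(1-S),\qquad S=\prod_{m\in\mathcal B(p,x)}\psi(z_m-h_m).$$

Here $\gamma_0>\gamma_1$ are the unobstructed and obstructed log-distance gains, $h_m$ are the obstacle heights, and $\psi(t)=1/(1+e^{-t})$. Let $\gamma^*$ be the gain under the true heights $h_m^*$.

We consider the limit of many measurements, with base station positions drawn from a density $\nu_p$. The gradient $\mathbf g_p$ of the squared loss then has entries

$$G_m(p)=\int_\Omega\omega_m(p,x)\,\mathbb 1\{m\in\mathcal B(p,x)\}\,dx,\tag{1}$$

where $\omega_m(p,x)=2\nu_p(x)(\gamma^*-\gamma)(\gamma_0-\gamma_1)S\,\psi(h_m-z_m)$.

**Assumption 1** (Regular Link Weights). *There are factors $A_n>0$ and a Lipschitz function $\omega$, independent of $n$, such that*

$$A_n\omega_m(p,x)=\omega(p,x,c_m)+O(1/n)$$

*uniformly in $p$, almost every $x$, and $m\in\mathcal B(p,x)$. For every $p\in\Omega_0$, the angular profile*

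$$\phi_p(u)=\|u\|_1\int_0^{R_p(u)}\omega(p,p+su,p)\,s\,ds,\qquad\|u\|=1,$$

*is not identically zero. Here $R_p(u)$ is the distance from $p$ to $\partial\Omega$ in direction $u$.*

The assumption holds under the natural refinement of the grid. A link crosses order $n$ cells, so $S$ stays away from $0$ and $1$ when each cell attenuates it by order $1/n$. Accordingly, take $h_m=h(c_m)-\ln n$ and $h_m^*=h^*(c_m)-\ln n$ with Lipschitz $h,h^*$. Let $\nu_p(x)$ be Lipschitz and vanish in a disc of fixed radius around $p$. Counting the crossings of horizontal and vertical grid lines gives

$$S=\exp\Big(-\|x-p\|_1\int_0^1e^{h(p+t(x-p))-tH}dt\Big)+O(1/n).$$

Also $n\psi(h_m-z_m)=e^{h(c_m)-H\|c_m-p\|/\|x-p\|}+O(1/n)$, so we may take $A_n=n$. If $h>h^*$, as when training starts from maximal heights, then $\omega\ge0$ and the profile is nonzero.

### B. Noisy Uploads and the Informed Adversary

We assume that clipping is active and scale its threshold to one. The user uploads

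$$\tilde{\mathbf g}=\bar{\mathbf g}_p+\boldsymbol\xi,\qquad\bar{\mathbf g}_p=\frac{\mathbf g_p}{\|\mathbf g_p\|},\qquad\mathbb E\{\boldsymbol\xi\mid p\}=\mathbf 0,\qquad\mathbb E\{\|\boldsymbol\xi\|^2\mid p\}\le\mu.\tag{2}$$

The entries of $\tilde{\mathbf g}$ and $\bar{\mathbf g}_p$ are denoted by $\tilde G_m$ and $\bar G_m$. The adversary observes one upload and knows both the mechanism and the map $p\mapsto\bar{\mathbf g}_p$. Privacy is measured by the MMSE

$$\mathcal E=\inf_{\hat p}\mathbb E\|\hat p(\tilde{\mathbf g})-p\|^2.$$

Thus $\mathcal E\asymp1$ means an error comparable to the whole area, and $\mathcal E\lesssim1/M$ means an error of a bounded number of cells.

## III. Location Privacy under Uniform Noise

In this section, we compute the correlation between gradients, derive the privacy threshold from it, and give an attack that attains the threshold.

### A. Correlation of Local Gradients

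For $\ell\in\{1,2,4,\dots,n\}$, let $\Pi_\ell$ replace each entry of a vector by its average over the dyadic $\ell\times\ell$ block containing it. In particular, $\Pi_1$ is the identity.

**Theorem 1** (Logarithmic Correlation). *Under Assumption 1, uniformly in $p,q\in\mathcal P$ and $\ell$,*

$$(\ln n)\,\langle\Pi_\ell\bar{\mathbf g}_p,\Pi_\ell\bar{\mathbf g}_q\rangle=\ln\frac1{\|p-q\|+\ell/n}+O(1).$$

*Proof.* See Appendix A. ∎

The reason is that a cell at a distance of $r$ cells from the user lies under a fraction of order $1/r$ of the links. This quantifies the attenuation identified in [1]. In the plane, such a decay puts the same energy at every distance scale, so the peak carries only a fraction $O(1/\ln M)$ of the total.

### B. The Privacy Threshold

Define

$$\mu_c=\frac M{2\ln M},\qquad\kappa=\sqrt{\mu_c/\mu}.$$

**Theorem 2** (Sharp Threshold and Optimal Error). *Under Assumption 1, let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\frac\mu M\mathbf I)$. Then*

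$$\mathcal E\asymp\begin{cases}1-\kappa+(\ln M)^{-1/2},&0<\kappa\le1,\\[2pt] M^{-(\kappa-1)^2}(\ln M)^{-3\kappa/2},&1<\kappa<2,\\[2pt] M^{-1},&\kappa\ge2.\end{cases}$$

*The first estimate is uniform in $\kappa$. The other two hold for each fixed $\kappa$.*

*Proof.* See Appendix B. ∎

Theorem 2 implies that no attack has vanishing error when $\mu\ge(1+\epsilon)\mu_c$, whereas the optimal error decays polynomially when $\mu\le(1-\epsilon)\mu_c$. The threshold and the exponent $(\kappa-1)^2$ agree with those of orthogonal signaling [5]. Unlike that case, the transition is continuous, so a budget just above $\mu_c$ buys only a little privacy.

### C. A Blind Localization Strategy

A server that is still learning the environment does not know $\bar{\mathbf g}_p$. This does not move the threshold.

For each $q\in\mathcal P$, divide the punctured disc of radius $1/\ln n$ around $q$ into $D=\lceil\sqrt{\ln n}\rceil$ equal sectors. For each sector, form the vector equal to $1/\|c_m-q\|$ on the sector and zero elsewhere. Let $\mathcal V_q$ be the span of these vectors. The estimate $\hat p$ is the $q$ for which the projection of $\tilde{\mathbf g}$ onto $\mathcal V_q$ is longest.

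**Proposition 1** (Blind Attack). *In the setting of Theorem 2, fix $\kappa>1$. Then $\mathbb P\{\|\hat p-p\|\le2/\ln n\}\to1$.*

*Proof.* See Appendix C. ∎

## IV. Limits of Noise Allocation

We next ask whether distributing the budget unevenly can help. We first treat arbitrary allocations and then the geometry-aligned one.

### A. Arbitrary Uncorrelated Noise

**Theorem 3** (Necessary Budget). *Under Assumption 1, let the noise satisfy (2) and have uncorrelated entries given $p$. Its law may depend on $p$ in any way. If $1\le\mu\le\mu_c/2$, then*

$$\mathcal E\lesssim\frac\mu{\mu_c}\ln\frac{\mu_c}\mu.$$

*Proof.* See Appendix D. ∎

The attack sums the signed entries of the upload over large blocks, where the gradient accumulates faster than the noise. WCL discards the signs and misses this gain. By Theorems 2 and 3, uncorrelated noise can achieve $\mathcal E\asymp1$ only with $\mu\gtrsim\mu_c$, and uniform noise achieves it with a budget of that order.

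### B. Inverting the Geometry-Aligned Allocation

The mechanism of [1] adds independent Gaussian noise with variances

$$\sigma_m^2=\max\{0,\,a^{\mathsf T}c_m+b-\bar G_m^2\},$$

where $b$ is set so that $\sum_m\sigma_m^2=\mu$. The slope $a$ maximizes $P-\rho V$. Here $P=\mathbb E\|\tilde p-p\|^2$ is the error of the WCL estimate $\tilde p=\sum_m\tilde G_m^2c_m/\sum_m\tilde G_m^2$, and $V$ is the expected sample variance of the values $\tilde G_m^2$.

Introduce the normalized quantities

$$\hat w_m=\frac{M\tilde G_m^2}{1+\mu},\quad f_m=\frac{M\bar G_m^2}{1+\mu},\quad\alpha=\frac{Ma}{1+\mu},\quad\lambda=\frac{\rho(3M-2)(1+\mu)^2}{M^3}.$$

Then $w_m=\mathbb E\hat w_m=\max\{f_m,\alpha^{\mathsf T}c_m+\beta\}$, where $\beta$ makes the average of $\mathbf w=\mathbf w(\alpha)$ equal to one. Put

$$c(\mathbf w)=\frac1M\sum_mw_mc_m,\qquad Q(\mathbf w)=\frac1M\sum_m(w_m^2-f_m^2).$$

Since $\operatorname{Var}\hat w_m=2(w_m^2-f_m^2)$, we have $\rho V=\lambda Q(\mathbf w)$ up to a term independent of $\alpha$. Replacing $P$ by its large-$M$ form in [1, Theorem 2] gives the objective

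$$\Psi(\alpha)=\|c(\mathbf w(\alpha))-p\|^2-\lambda Q(\mathbf w(\alpha)).$$

We keep $\lambda>0$ fixed, which is the scaling of $\rho$ in which both design goals matter.

**Lemma 1** (Inversion Identity). *If $\alpha$ is a local maximizer of $\Psi$ and three non-collinear cells receive noise, then*

$$p=c(\mathbf w(\alpha))-\lambda\alpha.\tag{3}$$

*Proof.* See Appendix E. ∎

For example, if every cell receives noise, then $c=(1-1/M)\alpha/12$, and (3) gives $p\approx-(12\lambda-1)c$. For $\lambda>1/12$, the displaced centroid is a rescaled mirror image of the user.

Both terms on the right of (3) can be estimated from the upload. Let $s$ be the largest power of two not exceeding $\min\{1/8,\lambda/16\}$. The *corner squares* are the four squares of side $s$ at the corners of $\Omega$.

> **Algorithm 1: Slope Inversion**
>
> Input: the upload $\tilde{\mathbf g}$ and the parameters $\mu,\lambda$.
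>
> 1. Compute $\tilde p$ and $\hat w_m$.
> 2. Select the corner square with the largest average of $\hat w_m$.
> 3. Fit a plane to $\hat w_m$ on that square by least squares, and call its slope $\hat\alpha$.
> 4. Output the point $\hat p$ of $\Omega_0$ nearest to $\tilde p-\lambda\hat\alpha$.

**Theorem 4** (Leakage at Every Budget). *Fix $\lambda>0$. Let $\mu\ge1$ and $p\in\Omega_0$, and let the clipped gradient be any unit vector with $f_m\le1/8$ on the corner squares. Suppose that the slope either maximizes $P-\rho V$ or satisfies the hypotheses of Lemma 1. Then Algorithm 1 achieves*

$$\mathbb E\|\hat p-p\|^2\lesssim1/M,$$

*with a constant depending only on $\lambda$. Under Assumption 1, the condition on $f_m$ holds for all large $M$.*

*Proof.* See Appendix F. ∎

For $\mu\ge2\mu_c$, alignment therefore lowers the MMSE from order $1$ to $O(1/M)$. A larger budget does not help, because the location is encoded in the variance of the noise itself.

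## V. Numerical Illustration

The table evaluates the two transition points of Theorem 2 for an area of side 300 m. These are values of asymptotic formulas, not simulation results.

| Cell size | $M$ | $\mu_c/4$ | $\mu_c$ |
|---|---|---|---|
| 10 m | 900 | 17 | 66 |
| 3 m | 10,000 | 136 | 543 |
| 1 m | 90,000 | 986 | 3,945 |

The reconstruction experiments in [1] use 3 m cells and $\mu\le50$, which is below both points. The comparison is only indicative, since each user there has 200 measurements.

## VI. Conclusion

This paper determined the noise budget needed to hide a location in an obstacle-map gradient. Uniform Gaussian noise has a sharp and continuous transition at $M/(2\ln M)$, and no uncorrelated allocation improves the order of this budget. The geometry-aligned allocation reveals the location through its slope. The analysis concerns one upload, and Theorems 1–3 assume dense measurements. Noise that is correlated across cells is not covered, and by Theorem 3 any zero-mean design with a much smaller budget must use it.

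## Appendix A: Proof of Theorem 1

Clipping removes the factor $A_n$, so take $A_n=1$. Since $\Omega_0$ is at distance $1/4$ from $\partial\Omega$, both $R_p(u)$ and $\phi_p(u)$ are Lipschitz in $(p,u)$. Hence $I_p=\int\phi_p^2(u)\,du$ is Lipschitz, and it is bounded below by compactness.

Let $r_m=n\|c_m-p\|$, and let $u_m$ be the direction of $c_m-p$. The width of a unit square perpendicular to $u$ is $\|u\|_1$. For $r_m\ge2$, the directions from $p$ that meet cell $m$ therefore form an arc containing $u_m$, of length $\|u_m\|_1/r_m+O(r_m^{-2})$. A link in such a direction crosses the cell once its length exceeds a value that is $O(r_m/n)$.

Write (1) in polar coordinates. On this arc, the radial integral is $\phi_p(u_m)/\|u_m\|_1+O(r_m/n+1/r_m)$. Consequently,

$$|G_m(p)|\lesssim\frac1{1+r_m},\qquad G_m(p)=\frac{\phi_p(u_m)}{r_m}+O\Big(\frac1{r_m^2}+\frac1n\Big).\tag{4}$$

The first bound also holds for $r_m<2$, because the weights are bounded.

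Set $d=n\|p-q\|+\ell$. If $r_m>8d$, then (4) and the Lipschitz property show that both $(\Pi_\ell\mathbf g_p)_m$ and $(\Pi_\ell\mathbf g_q)_m$ equal $\phi_p(u_m)/r_m+O(d/r_m^2+1/n)$. Their product is

$$\frac{\phi_p^2(u_m)}{r_m^2}+O\Big(\frac d{r_m^3}+\frac1{nr_m}\Big).$$

The error terms sum to $O(1)$. Comparing the main term with its integral gives $I_p\ln(n/d)+O(1)$.

For the remaining cells, put $r_m'=n\|c_m-q\|$. Averaging the first bound in (4) gives $|(\Pi_\ell\mathbf g_p)_m|\lesssim1/(\ell+r_m)$, and likewise for $q$. Since $(\ell+r_m)+(\ell+r_m')\ge d$, the product is at most a constant times

$$\frac1d\Big(\frac1{1+r_m}+\frac1{1+r_m'}\Big).$$

Its sum over $r_m\le8d$ is $O(1)$. Hence

$$\langle\Pi_\ell\mathbf g_p,\Pi_\ell\mathbf g_q\rangle=I_p\ln(n/d)+O(1).$$

In particular, $\|\mathbf g_p\|^2=I_p\ln n+O(1)$. Dividing by the two norms proves the theorem, because $I_p/I_q=1+O(d/n)$ and $(d/n)\ln(n/d)$ is bounded. ∎

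## Appendix B: Proof of Theorem 2

The adversary can add further noise, so $\mathcal E$ is nondecreasing in $\mu$. Since also $\mathcal E\le1$, it suffices to treat $\kappa\ge3/4$.

### 1) Reduction to pairs of blocks

Scale the upload to $\mathbf Y=\mathbf s_p+\mathcal N(\mathbf 0,\mathbf I)$, where $\mathbf s_p=\sqrt{M/\mu}\,\bar{\mathbf g}_p$. Since $M/\mu=4\kappa^2\ln n$, Theorem 1 gives

$$K(p,q):=\langle\mathbf s_p,\mathbf s_q\rangle=4\kappa^2\Big(\ln\frac1{\|p-q\|+1/n}+O(1)\Big).\tag{5}$$

Let $\mathbb E_K$ denote expectation when $\mathbf Y$ is pure noise. Then $X_p=\langle\mathbf s_p,\mathbf Y\rangle$ is a centered Gaussian field with covariance $K$, and the likelihood ratios are $L_p=\exp(X_p-\frac12\operatorname{Var}X_p)$. By Bayes' rule,

$$\mathcal E=\frac4M\,\mathbb E_K\min_z\sum_pL_p\|p-z\|^2=\frac2M\,\mathbb E_K\frac{\sum_{p,q}L_pL_q\|p-q\|^2}{\sum_pL_p}.\tag{6}$$

For a dyadic $\ell\times\ell$ block $B$ in $\Omega_0$, put $Z_B=\ell^{-2}\sum_{p\in B}L_p$. Let $F(x,y)=xy/(x+y)$, which lies between $\frac12\min(x,y)$ and $\min(x,y)$.

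Call two blocks of equal size *separated* if they do not touch but their parents do. Every pair of non-touching cells belongs to exactly one separated pair, with $\ell\le n/8$. There are $O(M/\ell^2)$ separated pairs of size $\ell$, and the distances across each are of order $\ell/n$. The last expression in (6) thus gives

$$\mathcal E\lesssim\frac1M\Big(1+\sum_{\ell\le n/8}\ell^2\max_{B,B'}\mathbb E_KF(Z_B,Z_{B'})\Big),\tag{7}$$

where the maximum is over separated pairs of size $\ell$.

Conversely, fix a separated pair of size $n/8$. Every $z$ is at distance at least $1/16$ from one of the two blocks, so

$$\mathcal E\gtrsim\mathbb E_KF(Z_B,Z_{B'}).\tag{8}$$

### 2) Comparison with two reference fields

For another covariance $K'$, define $\mathbb E_{K'}$ by giving $X$ that covariance in the formula for $L_p$.

**Lemma 2** (Covariance Comparison). *Let $\Delta=K-K'$ for any two covariances on $B\cup B'$. Suppose that $\Delta\ge t-A$ within each block and $\Delta\le t+A$ across the blocks, where $t\in\mathbb R$ and $A\ge0$. Then*

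$$\mathbb E_KF(Z_B,Z_{B'})\le e^A\,\mathbb E_{K'}F(Z_B,Z_{B'}).$$

*Proof.* Direct differentiation gives

$$-x^2F_{xx}=-y^2F_{yy}=xyF_{xy}=\Theta:=\frac{2x^2y^2}{(x+y)^3}\le\frac F2.$$

Let $\varphi(\tau)$ be the expectation of $F$ under covariance $K'+\tau\Delta$. Gaussian integration by parts yields Kahane's interpolation formula,

$$\varphi'(\tau)=\frac12\sum_{p,q}\Delta(p,q)\,\mathbb E\Big\{L_pL_q\frac{\partial^2F}{\partial L_p\partial L_q}\Big\}=\frac12\mathbb E\{\Theta\,(2\Delta_{BB'}-\Delta_{BB}-\Delta_{B'B'})\}.$$

Here $\Delta_{BB'}$ is the average of $\Delta$ over $B\times B'$ with weights $L_pL_q$, and the other terms are defined likewise. The bracket is at most $4A$, so $\varphi'\le A\varphi$. Integrating over $[0,1]$ proves the claim. ∎

*Tree field.* Start four standard Brownian particles at zero, and split every particle into four at each later multiple of $\ln2$. The $\ell^2$ particles reaching time $T=\ln\ell$ correspond to the cells of $B$. Their positions $W_p(T)$ have covariance $\ln(\ell/\ell_{pq})$, where $\ell_{pq}$ is the side of the smallest dyadic block containing $p$ and $q$. Define

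$$Z^{(\ell)}=\ell^{-2}\sum_{p\in B}e^{2\kappa W_p(T)-2\kappa^2T}.\tag{9}$$

Use independent copies of $2\kappa W(T)$ on $B$ and $B'$. Within a block, $n\|p-q\|+1\le\sqrt2\,\ell_{pq}$. Across the blocks, $n\|p-q\|\ge\ell$. By (5), Lemma 2 applies with $t=4\kappa^2\ln(n/\ell)$ and $A=O(\kappa^2)$. Bounding $F$ by the minimum in (7) gives

$$\mathcal E\lesssim\frac1M\Big(1+\sum_{4\le\ell\le n/8}\ell^2\int_0^\infty\mathbb P\{Z^{(\ell)}>z\}^2\,dz\Big).\tag{10}$$

The terms $\ell=1,2$ have been absorbed, since $\mathbb EZ^{(\ell)}=1$.

*Stationary field.* Now take $\ell=n/8$ and $T=\ln\ell$. The function $k(v)=(1-|v_1|)_+(1-|v_2|)_+$ is positive definite. Hence there is a Gaussian family $(W_p)_{p\in B}$ of standard Brownian motions with independent time increments and

$$d\langle W_p,W_q\rangle_t=k(8e^t(p-q))\,dt.$$

Put $t_{pq}=\min\{T,-\ln(8\|p-q\|_\infty)\}$. The increments of $W_p$ and $W_q$ on $[t_{pq},T]$ are independent. Since $k(v)\ge1-2\|v\|_\infty$, their covariance at time $T$ lies in $[t_{pq}-2,t_{pq}]$.

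Let $Z^\circ$ be the sum (9) for this field. Independent copies of $2\kappa W(T)$ on $B$ and $B'$ have covariance $K+O(\kappa^2)$. Lemma 2, with the two covariances exchanged, and (8) give

$$\mathcal E\gtrsim z\,\mathbb P\{Z^\circ\ge z\}^2\qquad\text{for every }z>0.\tag{11}$$

### 3) The case $3/4\le\kappa\le1$

Put $\delta=1/\kappa-\kappa\asymp1-\kappa$ and $\pi_T=\delta+(1+T)^{-1/2}$. For a standard Brownian motion $W$ and $x\ge0$, let

$$L(t)=e^{2\kappa W(t)-2\kappa^2t},\qquad y(t)=x+(\kappa+1/\kappa)t-W(t).$$

Then $L(t)=e^{2t+2\kappa(x-y(t))}$. Under the measure with density $L(T)$, the process $y$ is a Brownian motion with drift $\delta$. With $\Phi$ the standard normal distribution function, its probability of staying positive until time $T$ is

$$\mathsf s_T(x)=\Phi\Big(\frac{\delta T+x}{\sqrt T}\Big)-e^{-2\delta x}\,\Phi\Big(\frac{\delta T-x}{\sqrt T}\Big)\le\frac x{\sqrt T}+2\delta x.$$

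Monotonicity in $T$ and in the drift gives $\mathsf s_T(1)\ge\max\{1-e^{-2\delta},\,2\Phi(T^{-1/2})-1\}$. Therefore

$$\mathsf s_T(x)\lesssim(1+x)\pi_T,\qquad\mathsf s_T(1)\gtrsim\pi_T.\tag{12}$$

For $x=1$, the reflection principle shows that the density of $y(t)$ on the survival event is

$$e^{\delta(y-1)-\delta^2t/2}\,\frac{e^{-(y-1)^2/(2t)}}{\sqrt{2\pi t}}\,(1-e^{-2y/t})\le y\,e^{\delta y}\,t^{-3/2}.\tag{13}$$

*Upper bound.* In the tree, the average of $L(t)$ over the particles alive at time $t$ is a martingale with mean one. There are at most $4e^{2t}$ such particles. If one of them has $y(t)=0$, the martingale is at least $e^{2\kappa x}/4$. By Doob's inequality, this ever happens with probability at most $4e^{-x}$.

The expectation of $Z^{(\ell)}$ on the complementary event is at most $\mathsf s_T(x)$. Taking $x=\ln v$ and using Markov's inequality gives

$$\mathbb P\{Z^{(\ell)}>v\pi_T\}\lesssim\frac{1+\ln v}v,\qquad v\ge1.$$

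The integral in (10) is therefore $O(\pi_{\ln\ell})$. Summing over dyadic $\ell$ yields $\mathcal E\lesssim\pi_{\ln n}$.

*Lower bound.* Use the stationary field with $x=1$. Let $\chi_p(t)$ indicate that $y_p$ stays positive until time $t$, and set

$$\tilde Z=\ell^{-2}\sum_pL_p(T)\chi_p(T)\le Z^\circ.$$

By (12), $\mathbb E\tilde Z\gtrsim\pi_T$.

For the second moment, put $t=t_{pq}$ and $\zeta_p=L_p(t)\chi_p(t)(1+y_p(t))$. Condition on the field up to time $t$, and apply (12) to the two independent futures. With Cauchy–Schwarz, this gives

$$\mathbb E\{L_p(T)\chi_p(T)L_q(T)\chi_q(T)\}\lesssim\pi_{T-t}^2\,\mathbb E\{\zeta_p\zeta_q\}\le\pi_{T-t}^2\,\mathbb E\zeta_p^2.$$

In $\mathbb E\zeta_p^2$, use one factor $L_p(t)$ to change the measure. For $t\ge1$, (13) gives

$$\mathbb E\zeta_p^2\le e^{2t}t^{-3/2}\int_0^\infty e^{2\kappa(1-y)}(1+y)^2\,y\,e^{\delta y}\,dy\lesssim e^{2t}(1+t)^{-3/2},$$

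because $2\kappa-\delta\ge11/12$. The final bound also holds for $t<1$, since $\zeta_p$ is then bounded.

The fraction of pairs with $t_{pq}\in[i,i+1)$ is $O(e^{-2i})$. Hence

$$\mathbb E\tilde Z^2\lesssim\sum_{0\le i\le T}(1+i)^{-3/2}\Big(\delta^2+\frac1{1+T-i}\Big)\lesssim\pi_T^2,$$

where the last step follows by splitting the sum at $T/2$. The Paley–Zygmund inequality gives $\mathbb P\{Z^\circ\ge\frac12\mathbb E\tilde Z\}\gtrsim1$. Now (11) yields $\mathcal E\gtrsim\pi_{\ln n}$. All constants in this case are uniform in $\kappa$.

### 4) The case $1<\kappa<2$

We use the following special cases of two published results.

- **Ding, Roy, and Zeitouni [17, Theorem 1.2].** Suppose that centered Gaussian fields on $\ell\times\ell$ lattice boxes have covariance $\ln(\ell/\max\{1,\text{distance}\})+O(1)$ uniformly. Then their maxima minus $2\ln\ell-\frac34\ln\ln\ell$ form a tight family.
- **Madaule [15, Proposition 2.1].** Consider a four-ary branching random walk $(U_v)$ with i.i.d. Gaussian steps, such that $\mathbb E\sum_{|v|=1}e^{-U_v}=1$ and $\mathbb E\sum_{|v|=1}U_ve^{-U_v}=0$. For fixed $\kappa>1$, the sums $\Sigma_j=\sum_{|v|=j}e^{-\kappa U_v}$ satisfy

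$$\mathbb P\{j^{3\kappa/2}\Sigma_j\ge e^{\kappa x}\}\lesssim(1+x)e^{-x},\qquad j\ge2,\ x\ge1.\tag{14}$$

By the first result, the stationary field has $\max_pW_p(T)\ge2T-\frac34\ln T-O(1)$ with probability at least $1/2$. On this event, its largest term alone gives

$$Z^\circ\gtrsim\ell^{-2(\kappa-1)^2}T^{-3\kappa/2}.$$

The lower bound follows from (11).

In the tree, $U_v=4T-2W_v(T)$ with $T=j\ln2$ satisfies the hypotheses of (14), and $Z^{(\ell)}=\ell^{-2(\kappa-1)^2}\Sigma_j$. Substituting $z=j^{-3\kappa/2}e^{\kappa x}$ gives

$$\int_0^\infty\mathbb P\{\Sigma_j>z\}^2dz\lesssim j^{-3\kappa/2}\Big(1+\int_1^\infty(1+x)^2e^{(\kappa-2)x}dx\Big)\lesssim j^{-3\kappa/2}.$$

The summands in (10) are thus $O(\ell^{2-2(\kappa-1)^2}(\ln\ell)^{-3\kappa/2})$. The power of $\ell$ is positive, so the largest scale dominates. This proves the upper bound.

### 5) The case $\kappa\ge2$

By monotonicity, the upper bound is needed only at $\kappa=2$. The summands in (10) are then $\int_0^\infty\mathbb P\{\Sigma_j>z\}^2dz$. With $\epsilon=T^{-1/2}\le1$, subadditivity gives

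$$\mathbb E\,\Sigma_j^{(1+\epsilon)/2}\le\mathbb E\sum_{|v|=j}e^{-(1+\epsilon)U_v}=e^{2\epsilon^2T}=e^2.$$

The integrand is therefore at most $e^4z^{-1-\epsilon}$, and the range $z>T^{2\sqrt T}$ contributes $O(T^{-3/2})$. By (14), the remaining range contributes $O(j^{-3}(\sqrt j\ln j)^3)$. Both bounds are summable in $j$, so $\mathcal E\lesssim1/M$.

For the lower bound, partition $\mathcal P$ into adjacent pairs and reveal the pair containing the user. By (5), its two signals satisfy $\|\mathbf s_p-\mathbf s_q\|^2=O(\kappa^2)$. Every test between them errs with probability bounded below. The two locations are $1/n$ apart, so $\mathcal E\gtrsim1/M$. ∎

## Appendix C: Proof of Proposition 1

Replace $\phi_p$ by a constant on each sector. By (4), this produces a vector in $\mathcal V_p$ whose squared distance from $\mathbf g_p$ is $O(D^{-2}\ln n+\ln\ln n)=o(\ln n)$. Hence the projection of $\bar{\mathbf g}_p$ onto $\mathcal V_p$ has norm $1-o(1)$.

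If $\|q-p\|>2/\ln n$, then (4) shows that $\mathbf g_p$ has energy $O(1)$ on the disc around $q$. The projection of $\bar{\mathbf g}_p$ onto $\mathcal V_q$ therefore has norm $o(1)$, uniformly in such $q$.

Scale the noise to unit variance, so that the signal has norm $\kappa\sqrt{2\ln M}$. By Gaussian concentration, a given noise projection exceeds $\sqrt D+t$ in norm with probability at most $e^{-t^2/2}$. With probability tending to one, all noise projections thus have norm at most $(1+o(1))\sqrt{2\ln M}$, and the one at $p$ has norm $o(\sqrt{\ln M})$.

On this event, the score at $p$ is at least $(\kappa-o(1))\sqrt{2\ln M}$, while every distant score is at most $(1+o(1))\sqrt{2\ln M}$. Since $\kappa>1$, no distant point is selected. ∎

## Appendix D: Proof of Theorem 3

Choose a power of two $\ell_0$ with $\ell_0^2\le M\mu/\mu_c<4\ell_0^2$. Define the seminorm

$$\|\mathbf v\|_*^2=\sum_{\ell_0\le\ell\le n}\ell^2\|\Pi_\ell\mathbf v\|^2.$$

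The term with index $\ell$ is the sum of the squared block sums of $\mathbf v$. For uncorrelated noise, each such term has expectation at most $\mu$. Hence $\mathbb E\|\boldsymbol\xi\|_*^2\lesssim\mu\ln(\mu_c/\mu)$.

By Theorem 1,

$$(\ln n)\,\|\Pi_\ell(\bar{\mathbf g}_p-\bar{\mathbf g}_q)\|^2=2\ln\big(1+n\|p-q\|/\ell\big)+O(1).$$

This is at least one whenever $n\|p-q\|\ge A\ell$, for a suitable constant $A\ge1$. If $n\|p-q\|\ge A\ell_0$, the largest such dyadic $\ell$ gives

$$\|\bar{\mathbf g}_p-\bar{\mathbf g}_q\|_*^2\ge\frac{M\|p-q\|^2}{4A^2\ln n}=\frac{\mu_c}{A^2}\|p-q\|^2.$$

Let $\hat p$ minimize $\|\tilde{\mathbf g}-\bar{\mathbf g}_q\|_*$ over $q\in\mathcal P$. The triangle inequality gives $\|\bar{\mathbf g}_p-\bar{\mathbf g}_{\hat p}\|_*\le2\|\boldsymbol\xi\|_*$. Therefore

$$\|\hat p-p\|^2\le\frac{A^2\ell_0^2}M+\frac{4A^2}{\mu_c}\|\boldsymbol\xi\|_*^2.$$

Taking expectations proves the theorem. ∎

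## Appendix E: Proof of Lemma 1

Write $\|\mathbf v\|_M^2=\|\mathbf v\|^2/M$. By the Karush–Kuhn–Tucker conditions, $\mathbf w(\alpha)$ is the projection of $(\alpha^{\mathsf T}c_m)_m$ onto the convex set $\{\mathbf w:\mathbf w\ge\mathbf f,\ \sum_mw_m=M\}$.

For any $\alpha$, write $\mathbf w,c,Q$ for the associated quantities. Put

$$\alpha^*=(c-p)/\lambda,\qquad\alpha_t=\alpha+t(\alpha^*-\alpha),\qquad0<t\le1,$$

and write $\mathbf w^t,c^t,Q^t$ for the quantities at $\alpha_t$. The Pythagorean inequality and the monotonicity of convex projections give, respectively,

$$2\alpha_t^{\mathsf T}(c^t-c)-(Q^t-Q)\ge\|\mathbf w^t-\mathbf w\|_M^2,\qquad(\alpha_t-\alpha)^{\mathsf T}(c^t-c)\ge0.$$

Since $\alpha^*-\alpha_t$ is a nonnegative multiple of $\alpha_t-\alpha$, the first inequality remains true with $\alpha^*$ in place of $\alpha_t$. By convexity, $\|c^t-p\|^2-\|c-p\|^2\ge2\lambda\alpha^{*\mathsf T}(c^t-c)$. Consequently,

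$$\Psi(\alpha_t)-\Psi(\alpha)\ge\lambda\|\mathbf w^t-\mathbf w\|_M^2.\tag{15}$$

At a local maximizer, (15) forces $\mathbf w^t=\mathbf w$ for small $t$. The two planes then agree at every cell that receives noise. Three of these cells are non-collinear, so $\alpha_t=\alpha$. Thus $\alpha=\alpha^*$, which is (3). ∎

## Appendix F: Proof of Theorem 4

*Fluctuation of the centroid.* For any allocation, put

$$e=\tilde p-c(\mathbf w),\qquad\Sigma=\frac1M\sum_m\hat w_m,\qquad v=\operatorname{Var}\Sigma=\frac{2Q(\mathbf w)}M.$$

The vector $\Sigma e=\frac1M\sum_m\hat w_m(c_m-c(\mathbf w))$ has mean zero and second moment at most $2v$. Moreover, $e=\Sigma e+(1-\Sigma)e$ and $\|e\|\le\sqrt2$. It follows that $\mathbb E\|e\|^2\le8v$ and then, by Cauchy–Schwarz, that $\|\mathbb Ee\|\le\sqrt8\,v$. Therefore

$$\mathbb E\|e\|^2\le\frac{16Q(\mathbf w)}M,\qquad\big|P-\|c(\mathbf w)-p\|^2\big|\le\frac{32Q(\mathbf w)}M.\tag{16}$$

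*Approximate inversion.* Since $\sum_mc_m=0$, the offset satisfies $\beta\le1$. Hence $Q(\mathbf w(\alpha))\le(1+\|\alpha\|)^2$ for every $\alpha$.

Let $\mathbf w$ be the chosen allocation. Put $\alpha^*=(c(\mathbf w)-p)/\lambda$ and $\mathbf w^*=\mathbf w(\alpha^*)$. Then $\|\alpha^*\|\le\sqrt2/\lambda$, so $Q(\mathbf w^*)\lesssim1$. Under the hypotheses of Lemma 1, $\mathbf w=\mathbf w^*$.

If instead $\mathbf w$ maximizes $P-\rho V$, comparison with slope zero gives $Q(\mathbf w)\le1+2/\lambda$. Optimality, (16), and (15) at $t=1$ then give

$$\lambda\|\mathbf w-\mathbf w^*\|_M^2\le\frac{32\,(Q(\mathbf w)+Q(\mathbf w^*))}M.$$

In both cases, $Q(\mathbf w)\lesssim1$ and $\|\mathbf w-\mathbf w^*\|_M^2\lesssim1/M$. For deterministic weights $k_m=O(1)$, bounding the bias and variance separately yields

$$\mathbb E\Big(\frac1M\sum_mk_m(\hat w_m-w_m^*)\Big)^2\lesssim\frac1M.\tag{17}$$

*Choice of the corner.* Write $w_m^*=\max\{f_m,\Lambda_m\}$, where $\Lambda$ is a plane with slope $\alpha^*$. The average of $\mathbf f$ is $1/(1+\mu)\le1/2$, so $\max_m\Lambda_m\ge1/2$. This maximum is attained at a corner cell, and $\Lambda$ varies by at most $2s/\lambda\le1/8$ on each corner square. Hence $\mathbf w^*\ge3/8$ throughout some corner square.

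Call a corner square *good* if $\mathbf w^*=\Lambda$ on all of it. Any other corner square contains a cell with $\Lambda_m<f_m\le1/8$, and so has $\mathbf w^*\le1/4$ throughout. By (17) and Chebyshev's inequality, Algorithm 1 selects a good square with probability $1-O(1/M)$.

*Localization error.* On each good square, the coordinates of the least-squares slope are linear statistics of the form in (17), with weights $O(s^{-3})$. Applied to $\mathbf w^*$, they return $\alpha^*$. The slope fitted on that square therefore has mean squared error $O(1/M)$. Finally,

$$(\tilde p-\lambda\hat\alpha)-p=e-\lambda(\hat\alpha-\alpha^*).$$

Projection onto $\Omega_0$ cannot increase this error, and it keeps the error bounded when the selected square is not good. Summing over the at most four good squares and using (16) proves the bound.

Under Assumption 1, the corner squares are at distance at least $1/8$ from $p$. By (4), $f_m\lesssim1/\ln n$ on them, which proves the last assertion. ∎
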